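# Sharp Localization of Two-Level Multigrid Theory: The Scalar Elliptic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two questions raised by Brandt's algebraic multigrid theory are answered. Is an elliptic matrix automatically "locally positive definite"? How well do neighborhoods of radius $R$ determine the two-level convergence factor? We treat symmetric, uniformly elliptic, scalar difference equations with bounded stencils and zero interior row sums, on meshes satisfying volume doubling and a Poincaré inequality. The couplings may be arbitrarily rough and of either sign. The energy is shown to be a sum of squares of linear forms of diameter $\exp(O(\sqrt\kappa))$, where $\kappa$ is the ellipticity ratio. For stable local interpolation that reproduces constants, and a fixed number of Gauss-Seidel or damped Jacobi sweeps, the neighborhoods of radius $R$ determine the exact convergence factor to within $O(1/\log^2R)$. Both bounds are independent of the number of unknowns, and both orders are best possible. Local positivity and localization of the slowest error can both fail for elliptic systems.

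**Content**

1. Introduction
2. Classes of Meshes and Matrices
3. Localization of the Energy
4. Two-Level Analysis
5. Concluding Remarks

## 1. Introduction

This article asks how much is lost when a multigrid algorithm is analyzed locally. The algebraic theory of Brandt [3] is local in three ways. It works with *locally positive definite* matrices, whose energy is a sum of squares of linear forms in a few unknowns each [3, §2.1]. It verifies its condition on the interpolation by adding up inequalities between neighboring unknowns [3, §§4.3–4.5]. And it ends with a plan for proving that the true convergence is no worse than the worst local convergence [3, §5.3]. These devices are offered as sufficient. Does every elliptic matrix have such a local representation? Does every true two-level estimate have a local proof?

The difficulty lies with the smooth errors. The usual way to localize a quadratic form is to multiply the error $e$ by a partition of unity of width $R$. This changes the form by $O(\|e\|^2/R^2)$, which suffices for ordinary eigenvalue problems; see [6] for sharp results of this kind on band matrices. A convergence factor, however, is a ratio of two forms that both vanish on constants. The change must be small compared with the *energy* of $e$, and for smooth $e$ the energy is far below $\|e\|^2/R^2$.

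We show that for scalar equations on geometric meshes (Sec. 2) there is a nonlinear substitute. Any error can be replaced by a family of errors, each supported in a ball of radius $R$, so that every short-range difference form changes by at most $O(1/\log^2R)$ times the energy (Theorem 3.1). Three conclusions follow for uniformly elliptic matrices with bounded stencils.

- Local positive definiteness is automatic, with forms of diameter $\exp(O(\sqrt\kappa))$ (Corollary 3.1). The local matrices are written down directly from the matrix entries.
- For the cycles of Sec. 4.1, the exact two-level convergence factor agrees with the worst local one up to $O(1/\log^2R)$ (Theorem 4.1).
- Whenever Brandt's interpolation condition holds with injected coarse values, it has a local proof with almost the same constant (Corollary 4.1).

The logarithm cannot be avoided. Section 4.3 gives two positive type problems, with all couplings between $\frac12$ and $2$, which have identical neighborhoods of radius $R$ and whose convergence factors differ by $c/\log^2R$. So no method that inspects only such neighborhoods can do better. The same construction shows that the diameter $\exp(c\sqrt\kappa)$ is needed. Section 4.4 shows what fails for systems and for non-geometric meshes.

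Earlier rigorous results are of two types. Local mode analysis is exact under suitable hypotheses, but rests on constant coefficients [4], [20]. Its extension to rough coefficients by finite windows [15] is supported by numerical tests. Bounds from element or aggregate eigenproblems [5], [17] allow rough coefficients, but they start from a given local splitting of the matrix and are in general one-sided.

As for such splittings, their equivalence with local sums of squares is spelled out in [14], where they are supplied by finite element assembly. The algebraic splittings of [2] consist of local matrices dominated by $A$, which need not add up to $A$. For translation-invariant forms, representations as sums of squares belong to real algebraic geometry; see [9] for strictly positive symbols, and [19] for the device of adding a small multiple of the Laplacian. We know of no earlier bound of either of our two kinds for arbitrary variable coefficients.

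The tools come from the calculus of variations and from geometry. We use Lipschitz truncation [1], the separation of concentration from oscillation [11], and the spirals of Nash [18]. The step that gives the sharp rate is Lemma 3.2, where truncations at many levels are averaged so that the first-order error cancels.

## 2. Classes of Meshes and Matrices

### 2.1 Geometric meshes

A *mesh* is a finite connected graph with point set $V$, together with a possibly empty proper subset $\Gamma$ of Dirichlet points. We write $\rho(i,j)$ for the graph distance and $B(i,r)=\{j:\rho(i,j)\le r\}$. A *vector* is a real function on $V$ that vanishes on $\Gamma$. Put

$$|\nabla u|_i^2=\sum_{\rho(i,j)=1}(u_i-u_j)^2,\qquad L_U(u)=\tfrac12\sum_{i\in U}|\nabla u|_i^2,\qquad L=L_V .$$

Thus $L$ is the energy of the mesh Laplacian. Let $\operatorname{av}_B$ denote the average over $B$, and let $\bar u(i,r)=\operatorname{av}_{B(i,r)}u$.

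The mesh is *geometric*, with constant $c_*\ge4$, if for all points $i$, all $r>0$ and all vectors $u$

$$|B(i,2r)|\le c_*|B(i,r)|, \tag{2.1}$$

$$\operatorname{av}_{B(i,r)}|u-\bar u(i,r)|\le c_*\,r\operatorname{av}_{B(i,c_*r)}|\nabla u|, \tag{2.2}$$

and if, for $i\in\Gamma$, (2.2) also holds with $\bar u(i,r)$ replaced by $0$.

These are the usual doubling and Poincaré conditions. They hold for boxes in a lattice, with $\Gamma$ any union of faces, as one sees by summing differences along lattice lines. They also hold for quasi-uniform triangulations of a fixed Lipschitz polyhedron, with $\Gamma$ empty or the whole boundary, by the continuous inequalities for the piecewise linear interpolant. In both cases $c_*$ does not depend on the meshsize.

With $d=\log_2c_*\ge2$, condition (2.1) gives

$$|B(i,r')|\le(2r'/r)^d\,|B(i,r)|\qquad(r'\ge r>0). \tag{2.3}$$

In particular $|B(i,r)|\le(4r)^d$ for $r\ge1$. Meshes are assumed geometric unless we say otherwise. In Sec. 3 the letter $C$ denotes constants that depend only on $c_*$.

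### 2.2 Difference forms and elliptic matrices

A *difference form* is an expression

$$T(u)=\tfrac12\sum_{i,j\in V}c_{ij}(u_i-u_j)^2,\qquad c_{ij}=c_{ji}, \tag{2.4}$$

whose couplings $c_{ij}$ may have either sign. It has *range* $r_0$ if $c_{ij}=0$ for $\rho(i,j)>r_0$. Its size is

$$\|T\|_*=\max_i\sum_j|c_{ij}|\,\rho(i,j)^4 .$$

Any symmetric matrix $(t_{ij})$ with zero row sums gives such a form, with $c_{ij}=-t_{ij}$. If $\Gamma$ is not empty, a nonzero sum in row $i$ is treated as a coupling from $i$ to a nearest Dirichlet point. These points thus play the part of the slack variable of [3, §2.3]. We use the same letter for a matrix and its form.

A matrix $A$ is *elliptic*, with ratio $\kappa\ge1$ and range $r_0\ge1$, if it is a difference form of range $r_0$ with

$$A\ge L,\qquad \|A\|_*\le\kappa. \tag{2.5}$$

The first condition is global. Nothing is assumed about the signs or the smoothness of the couplings.

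### 2.3 Local positivity

A form $T$ is *$R$-locally positive* if

$$T(u)=\sum_k f_k(u)^2, \tag{2.6}$$

where each linear form $f_k$ involves only a set of points of diameter at most $R$. Each $f_k$ then has at most $(4R)^d$ variables. So (2.6) is the property of [3, §2.1], with the added demand that the variables lie close together.

## 3. Localization of the Energy

When a pair of points $i,j$ is under discussion, we write $\rho=\rho(i,j)$ and $\delta u=u_i-u_j$.

### 3.1 Pointwise gradient bounds

The first lemma is standard [12]. We include the proof because of the Dirichlet points. Let $c_1=1+4c_*$.

**Lemma 3.1.** *For any vector $u$ and any ball $U=B(z,r)$ there is a function $S\ge0$ on $U$, vanishing on $\Gamma$, such that*

$$|\delta u|\le\rho\,(S_i+S_j)\quad(i,j\in U),\qquad \sum_{i\in U}S_i^2\le C\,L_{B(z,c_1r)}(u). \tag{3.1}$$

*Proof.* Let $g=|\nabla u|$ on $B(z,c_1r)$ and $g=0$ elsewhere. Let $g_i^*$ be the largest average of $g$ over a ball centered at $i$. Under (2.1) the maximal theorem [13, Ch. 2] gives $\sum (g_i^*)^2\le C\sum g_i^2$.

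For $i\in U$ and $t\le4r$, (2.1) and (2.2) give $|\bar u(i,t/2)-\bar u(i,t)|\le Ctg_i^*$. Summing over $t,t/2,t/4,\dots$ we get

$$|u_i-\bar u(i,t)|\le Ctg_i^* .$$

Now let $j\in U$, $j\ne i$. Since $B(j,\rho)\subset B(i,2\rho)\subset B(j,3\rho)$, we also have $|\bar u(j,\rho)-\bar u(i,2\rho)|\le C\rho g_i^*$. Hence $|u_i-\bar u(j,\rho)|\le C\rho g_i^*$, and so $|\delta u|\le C\rho(g_i^*+g_j^*)$.

If $j\in\Gamma$, the Dirichlet form of (2.2), together with $B(j,c_*\rho)\subset B(i,2c_*\rho)\subset B(j,3c_*\rho)$, gives $|\bar u(j,\rho)|\le C\rho g_i^*$. Then $|\delta u|=|u_i|\le C\rho g_i^*$. We may therefore take $S=Cg^*$ off $\Gamma$ and $S=0$ on $\Gamma$. ∎

Taking $U=V$, we obtain for any difference form and any $R\ge1$

$$\sum_{\rho(i,j)\ge R}|c_{ij}|(u_i-u_j)^2\le CR^{-2}\|T\|_*\,L(u). \tag{3.2}$$

In particular $|T(u)|\le C\|T\|_*L(u)$.

### 3.2 Separating the peaks

We next replace $u$ by two functions. The first, $p$, lives where the gradient is large. The second, $q$, has a bounded gradient. It is their *squared differences* that will add up to those of $u$.

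**Lemma 3.2.** *Let $u,U,S$ be as in Lemma 3.1, scaled so that $\operatorname{av}_US^2=1$. Put $U_t=\{i\in U:S_i\le e^t\}$, and let $m>0$. There are functions $p,q$ on $U$, vanishing on $\Gamma$, such that for all $i,j\in U$, with $s=\max(S_i,S_j)$,*

$$\big|(\delta p)^2+(\delta q)^2-(\delta u)^2\big|\le3\pi^2\rho^2s^2/m^2, \tag{3.3}$$

$$|\delta q|\le2e^{2m}\rho,\qquad |p_i|\le4S_i\,\rho(i,U_m). \tag{3.4}$$

*Proof.* For $m\le t\le2m$ the set $U_t$ is nonempty and contains $U\cap\Gamma$. By (3.1), $u$ has Lipschitz constant at most $2e^t$ on $U_t$. Therefore

$$u_i^t=\min_{l\in U_t}\big(u_l+2e^t\rho(i,l)\big)$$

agrees with $u$ on $U_t$, and $|\delta u^t|\le2e^t\rho$ throughout $U$. It is piecewise continuous in $t$. Define

$$\chi(t)=(\chi_1,\chi_2)=\Big(\sin\frac{\pi(t-m)}{2m},\ \cos\frac{\pi(t-m)}{2m}\Big),$$

$$p=\int_m^{2m}\chi_1'(t)\,(u-u^t)\,dt,\qquad q=-\int_m^{2m}\chi_2'(t)\,u^t\,dt .$$

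Both $\chi_1'$ and $-\chi_2'$ are nonnegative with integral $1$. This gives the bound on $\delta q$. If $u_i\ne u_i^t$, then $S_i>e^t$. Comparing with a nearest point $l\in U_m$, where $u_l^t=u_l$, we find

$$|u_i-u_i^t|\le\rho(i,l)\,(S_i+e^m+2e^t)\le4S_i\,\rho(i,l).$$

This gives the bound on $p_i$.

For (3.3), let $\tau$ be the point of $[m,2m]$ nearest to $\log s$, with $\tau=m$ if $s=0$. For $\tau<t\le2m$ both $i$ and $j$ lie in $U_t$, so $\delta u^t=\delta u$. Since $(p,q)=\chi(2m)u-\int_m^{2m}\chi'u^t\,dt$, it follows that

$$(\delta p,\delta q)=\chi(\tau)\,\delta u-J,\qquad J=\int_m^\tau\chi'(t)\,\delta u^t\,dt .$$

If $\tau=m$, then $J=0$ and we are done. Otherwise $e^\tau\le s$. Because $\chi$ moves along the unit circle,

$$|\chi'(t)|=\frac{\pi}{2m},\qquad|\chi(\tau)\cdot\chi'(t)|\le\Big(\frac{\pi}{2m}\Big)^2(\tau-t).$$

Integrating against $2e^t\rho$ gives $|J|\le\pi\rho s/m$ and $|\chi(\tau)\cdot J|\le\pi^2\rho s/(2m^2)$. The left side of (3.3) is at most $2|\delta u|\,|\chi(\tau)\cdot J|+|J|^2$, and $|\delta u|\le2\rho s$. ∎

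### 3.3 Cutting off

The function $p$ turns out to be small enough to be multiplied by a cut-off. The function $q$ need not be small, but it can be wound around a circle. This reduces its amplitude and hardly changes the size of its differences.

**Lemma 3.3.** *Let $R\ge2$. Let $\eta:V\to[0,1]$ vanish outside $B(z,R)$ and satisfy $|\delta\eta|\le C\rho/R$. For any vector $u$ there are three vectors $v=(v^1,v^2,v^3)$, vanishing outside $B(z,R)$, and a function $h$ with $\sum h_i^2\le CL_{B(z,2c_1R)}(u)$, such that*

$$\Big|\,|\delta v|^2-\tfrac12(\eta_i^2+\eta_j^2)(\delta u)^2\Big|\le\frac{\rho^4\,(h_i^2+h_j^2)}{\log^2R}\qquad\text{whenever }\rho\le R. \tag{3.5}$$

*Proof.* Apply Lemma 3.1 on $U=B(z,2R)$. The left side of (3.5) vanishes unless one of the two points lies in $B(z,R)$. So let $i\in B(z,R)$, and hence $j\in U$. If $S\equiv0$, then $u$ is constant on $U$ and we take $v=0$. Otherwise scale $u$ so that $\operatorname{av}_US^2=1$, and apply Lemma 3.2 with $m=\frac14\log R$.

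We first bound $p_i$. Chebyshev's inequality gives $|U\setminus U_m|\le R^{-1/2}|U|$. Let $r=\rho(i,U_m)/3$, so that $r\le R$. If $r>0$, then $B(i,r)\subset U\setminus U_m$, while $U\subset B(i,3R)$. So (2.3) gives $1\le R^{-1/2}(6R/r)^d$. With $\alpha=1/(2d)\le\frac14$ this says $r\le6R^{1-\alpha}$. By (3.4), $|p_i|\le72R^{1-\alpha}S_i$.

Now put $\ell=R^{3/4}$ and

$$y=\big(p,\ \ \ell\sin(q/\ell),\ \ \ell-\ell\cos(q/\ell)\big),\qquad v=\eta y,$$

with $v=0$ outside $U$. These functions vanish on $\Gamma$, and

$$|y_i|\le CR^{1-\alpha}(1+S_i). \tag{3.6}$$

We have $|\delta y|^2=(\delta p)^2+4\ell^2\sin^2(\delta q/2\ell)$. The last term differs from $(\delta q)^2$ by at most $(\delta q)^4/(12\ell^2)$. By (3.1) and (3.3), $(\delta p)^2+(\delta q)^2\le C\rho^2s^2$. By (3.4), $(\delta q)^2\le4R\rho^2$. Hence

$$|\delta y|\le C\rho s,\qquad\big|\,|\delta y|^2-(\delta u)^2\big|\le C\rho^4s^2\big(m^{-2}+R^{-1/2}\big).$$

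Next, $\delta v=\eta_j\,\delta y+y_i\,\delta\eta$, and (3.6) gives $|y_i\,\delta\eta|\le CR^{-\alpha}\rho(1+s)$. Therefore

$$\big|\,|\delta v|^2-\eta_j^2|\delta y|^2\big|\le CR^{-\alpha}\rho^2(1+s)^2 .$$

Finally, $|\eta_i^2-\eta_j^2|(\delta u)^2\le C\rho^3s^2/R$.

The three errors add up to at most $C\rho^4(1+s)^2/\log^2R$. Take $h=C(1+S)$ on $U$ and $h=0$ elsewhere. Since $\sum_U(1+S_i)^2\le4\sum_US_i^2$, the bound on $h$ follows from (3.1). ∎

### 3.4 Localization theorems

Choose a maximal set of points $z_k$ with mutual distances greater than $R/2$, and put

$$\varphi_k(i)=\big(1-\rho(i,z_k)/R\big)_+,\qquad\eta_k=\varphi_k\Big/\Big(\sum_l\varphi_l^2\Big)^{1/2},\qquad L_k=L_{B(z_k,2c_1R)} .$$

The balls $B(z_k,R/4)$ are disjoint. So by (2.3) no point lies in more than $C_1$ of the balls $B(z_k,2c_1R)$, where $C_1$ depends only on $c_*$. By maximality the denominator of $\eta_k$ is at least $\frac12$. It follows that each $\eta_k$ satisfies the hypothesis of Lemma 3.3, and $\sum_k\eta_k^2=1$.

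A difference form $T$ is then the sum of the forms

$$T_k(u)=\tfrac14\sum_{i,j}\big(\eta_k(i)^2+\eta_k(j)^2\big)\,c_{ij}\,(u_i-u_j)^2 . \tag{3.7}$$

Let $v_k^1,v_k^2,v_k^3$ be the vectors given by Lemma 3.3 for $u$ and $\eta_k$. They do not depend on $T$. If $T$ has range $R$, we multiply (3.5) by $\frac12|c_{ij}|$ and sum, obtaining

$$\Big|T_k(u)-\sum_{\mu=1}^3T(v_k^\mu)\Big|\le\varepsilon_0L_k(u),\qquad\varepsilon_0=\frac{C\|T\|_*}{\log^2R}. \tag{3.8}$$

**Theorem 3.1.** *On a geometric mesh, for every $R\ge2$ and every vector $u$, there is a finite family of vectors $v$, each vanishing outside a ball of radius $R$, such that every difference form $T$ satisfies*

$$\Big|T(u)-\sum_vT(v)\Big|\le\frac{C\|T\|_*}{\log^2R}\,L(u).$$

*Proof.* If $T$ has range $R$, sum (3.8) over $k$ and use $\sum L_k\le C_1L$. The case $T=L$ shows that $\sum_vL(v)\le CL(u)$. Hence, by (3.2), the couplings of a general $T$ with $\rho>R$ contribute at most $CR^{-2}\|T\|_*L(u)$ to either term. ∎

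**Theorem 3.2.** *Let $R\ge2$, and let $T\ge0$ be a difference form of range $R$ on a geometric mesh. Then each form $T_k+\varepsilon_0L_k$ is nonnegative, and $T+\varepsilon L$ is $CR$-locally positive for every $\varepsilon\ge C_1\varepsilon_0$.*

*Proof.* The first claim follows from (3.8), since $T(v_k^\mu)\ge0$. The form $T_k+\varepsilon_0L_k$ involves only points of $B(z_k,2c_1R+1)$. Being nonnegative, it is a sum of squares in those variables. Now write

$$T+\varepsilon L=\sum_k(T_k+\varepsilon_0L_k)+\Big(\varepsilon L-\varepsilon_0\sum_kL_k\Big).$$

The last bracket is a nonnegative combination of squared differences along mesh edges. ∎

**Corollary 3.1.** *On a geometric mesh, every elliptic matrix with ratio $\kappa$ and range $r_0$ is $R$-locally positive with*

$$R=C\max\big(r_0,\ \exp(C\sqrt\kappa)\big).$$

This follows by applying Theorem 3.2 to $T=A-L$ with $\varepsilon=1$, noting that $\|T\|_*\le\kappa+c_*$.

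## 4. Two-Level Analysis

### 4.1 The cycle and its convergence factor

Let $A$ be elliptic, and let $\Gamma$ be nonempty, so that $A$ is positive definite on the unknowns $V\setminus\Gamma$. Let $D$ be its diagonal; then $D\ge I$. As in [3], the energy of an error $e$ is $E=e^TAe$, and the interpolation is $(I_ce^c)_i=\sum_kw_{ik}e_k^c$. The coarse variables $k$ are attached to distinct points $F(k)$, which form a proper subset of the unknowns. Enlarging $\kappa$ and $r_0$ if necessary, we assume:

- *Locality:* $|w_{ik}|\le\kappa$, and $w_{ik}=0$ if $\rho(i,F(k))>r_0$.
- *Stability:* $\|I_ce^c\|\ge\|e^c\|/\kappa$ in the Euclidean norm.
- *Reproduction of constants:* $\sum_kw_{ik}=1$ if $\rho(i,\Gamma)>r_0$.

Stability is automatic when $(I_ce^c)_{F(k)}=e_k^c$.

A cycle is an exact Galerkin correction followed by $\nu\ge1$ sweeps $e\mapsto Ge$, where $G=I-Q^{-1}A$. From here through Sec. 4.2, constants may depend on $c_*,\kappa,r_0$ and $\nu$. Two relaxation schemes are considered.

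*Gauss-Seidel.* Here $Q$ is the lower triangle of $A$, in any ordering, and $\lambda$ denotes the worst-case factor by which a cycle multiplies $E$. With $r=Ae$, the sweeps reduce $E$ by $r^TYr$, where

$$Y=\sum_{\mu=0}^{\nu-1}(H^\mu)^TQ^{-T}DQ^{-1}H^\mu,\qquad H=I-AQ^{-1}.$$

*Damped Jacobi.* Here $Q=D/\omega$, with $\omega\ge1/\kappa$ and $\omega A\le D$, and $\lambda$ denotes the spectral radius of the cycle. (The worst-case factor for $E$ is obtained by doubling $\nu$.) The matrix $G$ is self-adjoint and nonnegative in the energy product, and $e^TAG^\nu e=E-r^TYr$, where $Y=\sum_{\mu=0}^{\nu-1}G^\mu Q^{-1}$.

In both cases $\|Q\|\le C$ and $Q+Q^T\ge I$, so $\|Q^{-1}\|\le2$. All terms of $Y$ are nonnegative, and the first is at least $C^{-1}I$. Hence $Y$ and $X=Y^{-1}$ are bounded.

The corrected errors are those with $I_c^Tr=0$. Therefore $1-\lambda$ is the minimum of $r^TYr/r^TA^{-1}r$ over such $r$. Write $r^TA^{-1}r=\max_e(r^Te)^2/A(e)$ and maximize over $r$ first. This yields the two-level identity of [10]:

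$$\lambda=1-\frac1K,\qquad K=\max_{e\ne0}\frac{M(e)}{A(e)},\qquad M(e)=\min_{e^c}\,(e-I_ce^c)^TX(e-I_ce^c). \tag{4.1}$$

In matrix terms,

$$M=X-XI_c(I_c^TXI_c)^{-1}I_c^TX. \tag{4.2}$$

### 4.2 Local determination of the convergence factor

Let $K_R$ be the maximum in (4.1) restricted to errors that vanish outside some ball of radius $R$.

The *$R$-neighborhood* of a point $i$ is the mesh induced on $B(i,R)$, with its center, its Dirichlet and coarse points, and the entries of $A$, $Q$ and $I_c$ between its points. Two problems *have the same $R$-neighborhoods* if each $R$-neighborhood of either one is isomorphic to an $R$-neighborhood of the other.

**Theorem 4.1.** *Under the assumptions of Sec. 4.1, on a geometric mesh, for every $R\ge2$,*

$$K_R\le K\le K_R+C/\log^2R. \tag{4.3}$$

*If two such problems, with the same relaxation scheme and the same $\nu$, have the same $R$-neighborhoods, then their convergence factors satisfy*

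$$|\lambda-\lambda'|\le C/\log^2R. \tag{4.4}$$

*Proof.* We first show that $M$ is nearly local, by the polynomial approximation argument familiar from [8]. Call a matrix $Z$, formed from the data of the problem, *quasi-local* if $\|Z\|\le C$ and for each $R\ge1$ there is a matrix $Z_R$ with two properties:

- Row $i$ of $Z_R$ vanishes outside $B(i,R)$, and is computed from the $R$-neighborhood of $i$ by a rule common to all problems of the class.
- $\|Z-Z_R\|\le C_sR^{-s}$ for every $s>0$.

Only large $R$ matter, since for bounded $R$ we may take $Z_R=0$. The matrices $A,D,Q,I_c$ are quasi-local. So are sums, products and transposes of quasi-local matrices, by using approximants of radius $R/2$.

If $Z$ is quasi-local and $\|Z^{-1}\|\le C$, then $Z^{-1}$ is quasi-local too. Indeed, for suitable constants $c,c'>0$,

$$Z^{-1}=c\sum_{\mu\ge0}(I-cZ^TZ)^\mu Z^T,\qquad\|I-cZ^TZ\|\le1-c'.$$

Keep the terms with $\mu<\sqrt R$, and replace $Z$ and $Z^T$ by their approximants of radius $\sqrt R/3$. For large $R$ the perturbed bracket still has norm at most $1$. The total error is then at most $C(1-c')^{\sqrt R}+C_sR^{1-s/2}$.

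By stability, $I_c^TXI_c$ has a bounded inverse. So (4.2) shows that $M$ is quasi-local. Its off-diagonal entries are therefore at most $C_s\rho(i,j)^{-s}$ in modulus.

Since $MI_c=0$, the vector of row sums is $M\mathbf 1=M(\mathbf 1-I_c\mathbf 1)$. Here $\mathbf 1-I_c\mathbf 1$ is bounded and vanishes beyond distance $r_0$ from $\Gamma$. As balls grow polynomially, the sum of row $i$ is at most $C_s\rho(i,\Gamma)^{-s}$ in modulus. Thus $M$ is a difference form with $\|M\|_*\le C$. By (3.2) and (2.5), $K\le C$.

Now let $u$ attain the maximum in (4.1), with $A(u)=1$, and put $T=K_RA-M$. Then $\|T\|_*\le C$, and $T(v)\ge0$ for every $v$ of the family in Theorem 3.1. Hence

$$K_R-K=T(u)\ge-\frac{C\,L(u)}{\log^2R}\ge-\frac{C}{\log^2R},$$

which proves (4.3).

For (4.4) we may assume $R\ge8$. Let $e$ attain $K_{R/4}$, with $A(e)=1$ and support in $B(z,R/4)$. Every point of this ball is within distance $R$ of a zero of $e$. So $e_i^2\le R\,L(e)$, and $\|e\|^2\le CR^{d+1}$.

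Copy $e$ to a vector $e'$ of the other problem, using the $R$-neighborhood of $z$. Then $A'(e')=1$, and the approximants of radius $R/2$ to $M$ and $M'$ take equal values on $e$ and $e'$. Consequently

$$K'\ge M'(e')\ge M(e)-C_sR^{d+1-s}\ge K-C/\log^2R .$$

Interchange the two problems, and use $|\lambda-\lambda'|\le|K-K'|$, which holds since $K,K'\ge1$. ∎

Unlike the plan in [3, §5.3], the theorem freezes no coefficients and adds no relaxation near singularities. Singular neighborhoods are counted among the local problems.

The local *proofs* used in [3, §4] are also almost lossless. Condition (4.4) of that paper, with $e^c$ obtained by injection, reads $C_0M_0\le A$, where

$$M_0(e)=\sum_ja_{jj}\Big(e_j-\sum_kw_{jk}e_{F(k)}\Big)^2 .$$

**Corollary 4.1.** *Under the same assumptions, if $C_0>0$, $C_0M_0\le A$ and $0<\varepsilon\le1$, then $A-(1-\varepsilon)C_0M_0$ is $\exp(C/\sqrt\varepsilon)$-locally positive.*

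*Proof.* The matrix $C_0M_0$ has bounded entries, because $0\le C_0M_0\le A$. It couples points at distance at most $2r_0$, and its row sums vanish beyond distance $2r_0$ from $\Gamma$. Also $A-(1-\varepsilon)C_0M_0\ge\varepsilon A\ge\varepsilon L$. After division by $\varepsilon$ this form is therefore elliptic with ratio $C/\varepsilon$, and Corollary 3.1 applies. ∎

### 4.3 Sharpness of the bounds

In this section and the next, all constants are absolute.

**Theorem 4.2.** *There is a constant $c>0$ such that the following hold for every integer $R\ge2$.*

*(i) There are two Dirichlet problems on square grids, with the same $R$-neighborhoods, for which*

$$\lambda\le\tfrac35,\qquad\lambda'\ge\tfrac35+c/\log^2R .$$

*Both matrices are of positive type and range $2$, with nonzero couplings in $[\frac12,2]$. Both cycles use piecewise constant interpolation and one Jacobi sweep with $\omega=\frac12$.*

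*(ii) On a square grid without Dirichlet points there is an elliptic matrix of range $2$, with $\kappa\le c^{-1}\log^2R$, that is not $R$-locally positive.*

*Proof.* **Construction.** Divide the square $[-2N,2N]^2$ into unit cells $b+[0,1]^2$, $b\in\mathbb Z^2$. To cell $b$ assign the four lattice points $2b+\sigma$, $\sigma\in\{0,1\}^2$. We say that the point $2b+\sigma$ *sits at* the corner $b+\sigma$. These points are the unknowns, the surrounding frame of lattice points is $\Gamma$, and the mesh is the five-point grid.

Let $O(e)$ be the sum of $(\delta e)^2$ over the mesh edges that do not lie within a cell. Such an edge either meets $\Gamma$ or joins two points sitting at the same corner. Let $P_b(e)$ be the sum of $(\delta e)^2$ over the six pairs of points of cell $b$. For $0<g\le\frac12$ define

$$A=O+\sum_b\beta_bP_b,\qquad
\beta_b=\begin{cases}1-g&\text{for the cell }[0,1]^2,\\ 1&\text{in }[0,N]\times[1,N+1]\text{ and in }[1-N,1]\times[-N,0],\\ 2&\text{elsewhere.}\end{cases}$$

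Then $2A$ is elliptic with an absolute ratio, and this scaling does not affect $\lambda$. Each cell carries one coarse variable, attached to the point $2b$ and interpolated as a constant.

The diagonal of $A$ in cell $b$ is $3\beta_b+2$, and $X=2D$. So $M=\frac12\sum_b(3\beta_b+2)P_b$, and

$$T:=A-\tfrac25M=O+\tfrac25\sum_{\beta_b=2}P_b-\tfrac25\,gP_0 . \tag{4.5}$$

By (4.1), $\lambda\le\frac35$ if and only if $T\ge0$. As an electrical network, $T$ is a conducting plate with two insulating squares, joined by one cell of small negative conductance.

**Positivity.** We use the discrete Sobolev inequality [21, Ch. 4]: on a lattice rectangle with both sides comparable to $N$, the square of the oscillation of $e$ is at most $C\log N$ times the sum of $(\delta e)^2$ over its edges. The rectangles

$$[-2N,0]\times[0,2N],\quad[-2N,2N]\times[N+1,2N],\quad[N,2N]\times[-2N,2N],\quad[1,2N]\times[-2N,1]$$

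consist of cells with $\beta_b=2$, and each overlaps the next. Every point of cell $0$ is joined by an edge of $O$ to the first or the last rectangle. Hence

$$P_0\le C\log N\,\Big(O+\tfrac25\sum_{\beta_b=2}P_b\Big),$$

and the edges meeting $\Gamma$ are not needed for this. We fix

$$N=100R,\qquad g=c_2/\log N,$$

with $c_2$ so small that $g\le\frac12$ and $T\ge0$, with or without those edges.

**Test functions.** A function on the plane defines a vector, by giving each unknown the value at the corner where it sits. The interior edges of $O$ contribute nothing for such a vector. Write $|x|$ for the maximum norm, and let $d_\pm$ be the Euclidean distances to the quadrants

$$W_+=\{x_1\le0,\ x_2\ge0\},\qquad W_-=\{x_1\ge1,\ x_2\le1\}.$$

A cell with $\beta_b=2$ lies in $W_+$, in $W_-$, or in $\{|x|\ge N-1\}$. Since $d_++d_-\ge\max(1,|x|-1)$, the function $\theta=d_+/(d_++d_-)$ satisfies $|\nabla\theta|\le3/(1+|x|)$. Put

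$$\phi^+=(1-3\theta)_+,\qquad\phi^-=(3\theta-2)_+ .$$

Then $\phi^\pm$ equals $1$ on $W_\pm$ and $0$ on $W_\mp$. Cell $0$ has two corners in each quadrant. We will also use $\sum_b(1+|b|)^{-2}\le C\log N$.

**Proof of (i).** The first problem is the one just constructed. The second has the same $g$, with $N$ replaced by $N'=N^a$ for an integer constant $a$. It arises from the first by lengthening runs of identical rows and columns of cells. These runs already have length at least $N-1$, so the two problems have the same $R$-neighborhoods.

In the second problem take

$$e=(\phi^+-\phi^-)\,\psi,\qquad\psi(x)=\Big(1-\frac{\log\max(1,|x|)}{\log(N'/2)}\Big)_+ .$$

Then $O(e)=0$, $P_0(e)=16$ and $A'(e)\le C\log N'$. On each cell with $\beta_b=2$ we have $e=\pm\psi$, so these cells together contribute at most $C/\log N'$. Thus

$$T'(e)\le\frac{C}{a\log N}-\frac{32}5\,g\le-g$$

if $a$ is large enough. It follows that

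$$\tfrac25K'\ge1-\frac{T'(e)}{A'(e)}\ge1+\frac{c}{\log^2N},$$

which proves (i).

**Proof of (ii).** Return to the first problem and delete the frame $\Gamma$ with its edges. The right side of (4.5) still defines a form $T\ge0$. Suppose that $\tilde T=T+\varepsilon L=\sum f_k^2$, where $\varepsilon>0$ and each $f_k$ has diameter at most $R$. Put

$$u=\max\Big(\phi^++\phi^-,\ \min\big(1,\ 4|x|/N-1\big)\Big).$$

This function equals $1$ at the corners of cell $0$ and of all cells with $\beta_b=2$. So $T(u)=0$, and $\tilde T(u)\le C\varepsilon\log N$.

We claim that for every $k$

$$4f_k(\phi^+)f_k(\phi^-)\le f_k(u)^2. \tag{4.6}$$

If all points of $f_k$ sit in $\{|x|\le N/4\}$, then $f_k(u)=f_k(\phi^+)+f_k(\phi^-)$, and (4.6) follows. Otherwise $\theta$ varies over these points by at most $24R/N<\frac13$. Then one of $\phi^\pm$ vanishes at all of them, and the left side is zero.

Summing (4.6) gives $4\tilde T(\phi^+,\phi^-)\le\tilde T(u)$, where $\tilde T(\cdot,\cdot)$ is the bilinear form. On each cell with $\beta_b=2$ one of $\phi^\pm$ vanishes, so

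$$T(\phi^+,\phi^-)=-\tfrac25\,g\,P_0(\phi^+,\phi^-)=\tfrac85\,g .$$

Also $|L(\phi^+,\phi^-)|\le C\log N$. We conclude that $g\le C\varepsilon\log N$, that is, $\varepsilon\ge c_3/\log^2N$. Taking $\varepsilon=c_3/(2\log^2N)$, the matrix $L+T/\varepsilon$ has the properties stated in (ii). ∎

### 4.4 Limitations of local analysis

The first example shows that volume doubling alone does not give Corollary 3.1.

**Example 4.1.** Take two cubes of side $n$ in $\mathbb Z^3$. Join them by two edges, attached at opposite corners of each cube, and let $\Gamma$ be empty. Condition (2.1) holds uniformly in $n$. Let $\delta u$ be the difference along the first joining edge, and let $L'=L-(\delta u)^2$. Effective resistances in three-dimensional cubes are bounded [16, Ch. 2], so $L'\ge2c(\delta u)^2$ for some $c>0$. A constant multiple of $A=L'-c(\delta u)^2$ therefore satisfies (2.5) with an absolute $\kappa$.

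Suppose that $A=\sum f_k^2$ with diameters at most $R<n$. Each $f_k$ annihilates constants. Let $u$ and $u'$ be the indicators of the parts of the two cubes within distance $R$ of the first edge. If $f_k$ meets both parts, it lies in their union, and then $f_k(u')=-f_k(u)$. Hence $A(u,u')\le0$. But $A(u,u')=c$.

The next two examples concern systems, for which $L$ is summed over the components. The first is a discrete form of the classical gap between nonnegative biquadratic forms and sums of squares.

**Example 4.2.** There is a quadratic form $\Phi$ on $3\times3$ matrices such that $\Phi(a\otimes\xi)$ is nonnegative, but is not a sum of squares of bilinear forms in $a,\xi$ [7]. Sums of squares form a closed cone. So the same is true of $\Phi(a\otimes\xi)+\varepsilon|a|^2|\xi|^2$ for some $\varepsilon>0$. For $\mathbb R^3$-valued $u$ on the torus $(\mathbb Z/n)^3$, let

$$A(u)=\sum_i\Phi(\nabla^cu_i)+\varepsilon L(u),$$

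where $\nabla^c$ is the central difference gradient. Fourier transformation gives $A\ge\varepsilon L$.

Suppose that $A=\sum f_k^2$ with diameters at most $R$, where $2\le R<n/4$. Each $f_k$ annihilates constants, and the identity lifts periodically to $\mathbb Z^3$. Apply it to $u(x)=a\,\psi(x/t)$, with $\psi$ smooth and of compact support, divide by $t$, and let $t\to\infty$. Since $\psi$ is arbitrary, we obtain

$$\Phi(a\otimes\xi)+\varepsilon|a|^2|\xi|^2=n^{-3}\sum_kf_k\big(x\mapsto(\xi\cdot x)\,a\big)^2,$$

a contradiction. So no diameter independent of the meshsize suffices.

**Example 4.3.** Take the mesh and cycle of Theorem 4.2(i), with all $\beta_b=1$, for two uncoupled functions $u,v$. Call the total energy $A^0$. For each unit square $s$ of the mesh, with abscissa $s_1$, let $J_s=\sum(u_iv_j-u_jv_i)$, summed over its sides $i\to j$ counterclockwise. This is twice an oriented area, so $\sum_s|J_s|\le CL$. The Dirichlet condition gives $\sum_sJ_s=0$. For a small constant $a>0$, the form

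$$A=A^0+\frac aN\sum_ss_1J_s$$

satisfies $A\ge\frac12L$. Its diagonal is that of $A^0$. So $M$ is unchanged, and $M\le\frac52A^0$.

For errors supported in a ball of radius $R$, we may subtract from $s_1$ its value at the center. Then $A\ge(1-CR/N)A^0$, and so $K_R\le\frac52+O(R/N)$.

Now take the errors defined by plane functions $U(x/N)$ and $W(x/N)$, with $U,W$ smooth and supported in $(-1,1)^2$. For these $M=\frac52A^0$. As $N\to\infty$, $A^0$ stays bounded, while $A-A^0$ tends to a nonzero multiple of $\int U\,\partial_2W$. This limit can be made negative. Hence $K\ge\frac52+c$ for large $N$, and (4.3) fails.

## 5. Concluding Remarks

### 5.1 Size of the constants

Our constants are far from the realistic ones sought in [3]. Only the orders in $R$ and $\kappa$ are shown to be sharp, and for the convergence factor this is shown for one Jacobi cycle. The test in Theorem 3.2 does not, however, require knowing the constants. One may choose any $R$ and $\varepsilon_0$ and check the local matrices $T_k+\varepsilon_0L_k$. If they are all nonnegative, then $T+\varepsilon_0\sum L_k\ge0$ is proved. The theorem says that when $T\ge0$ and $\varepsilon_0>0$, the test succeeds for some $R$ independent of the meshsize.

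### 5.2 What is not covered

Theorem 4.2(ii) bounds the *diameter* of the forms $f_k$ from below. Forms with far fewer than $\exp(c\sqrt\kappa)$ variables, widely spaced, are not excluded. We have also treated only two levels and a fixed number of sweeps. Theorem 3.1 applies to any other relaxation for which the matrix $M$ of (4.1) is a difference form of bounded size, but we make no claim for V-cycles.
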